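# On the Complexity of Normalized Nash Equilibria under the Nikaido-Isoda Descent Condition: Quadratic and Quartic Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panicucci, Pappalardo and Passacantando gave an inequality under which descent on the regularized Nikaido-Isoda function finds normalized equilibria of a jointly convex game with bounded feasible set. We ask whether this inequality allows any algorithm to reach accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the size of the game. For explicitly given payoffs of degree four, we prove that the task is hard for the class PromiseUEOPL. This holds with two players, a polytope with shared equality constraints as feasible set, and a unique normalized equilibrium. For rational quadratic games on a polytope, the same inequality lets us compute an exact normalized equilibrium in polynomial time, although such games need not have a Minty solution. Both results also hold under the descent condition of von Heusinger and Kanzow. Degree three remains open.

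**Keywords.** Normalized Nash equilibrium, Nikaido-Isoda function, computational complexity, potential reduction.

**AMS Subject classification.** 90C33 - 90C60 - 91A10.

## 1 Introduction

We study the cost of solving a jointly convex generalized Nash equilibrium problem (GNEP) to high accuracy. Player $i\in\{1,\dots,N\}$ controls a block $x_i$ of $x=(x_i,x_{-i})\in\mathbb R^n$ and minimizes a smooth function $\theta_i(x)$ which is convex in $x_i$. The players share the constraint $x\in X$. Throughout the paper, $X$ is a nonempty polytope and each $\theta_i$ is a polynomial, listed by its coefficients. All data are rational and written in binary.

The Nikaido-Isoda function and its regularized gap function, for $\alpha>0$, are

$$\Psi(x,y)=\sum_{i=1}^N[\theta_i(x)-\theta_i(y_i,x_{-i})],\qquad \psi_\alpha(x)=\max_{y\in X}\Big[\Psi(x,y)-\frac\alpha2\|y-x\|^2\Big].$$

We write $y^\alpha(x)$ for the unique maximizer, which depends continuously on $x$. A point $x\in X$ is a normalized Nash equilibrium (NNE) if $\max_{y\in X}\Psi(x,y)=0$. This is equivalent to $\psi_\alpha(x)=0$ and to $y^\alpha(x)=x$ [8]. We call $x\in X$ an $\varepsilon$-NNE if $\psi_1(x)\le\varepsilon$. Since $\psi_1(x)\le\max_{y\in X}\Psi(x,y)$, hardness for this notion implies hardness for the unregularized gap.

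Von Heusinger and Kanzow [9] and Panicucci, Pappalardo and Passacantando [13] proved convergence of methods which move along $y^\alpha(x)-x$. Their assumptions, recalled in Section 2, involve only the pairs $(x,y^\alpha(x))$. Related conditions imposed on all pairs are compared in [4]. It is shown in [13] that the assumption used there is strictly weaker than convexity of $\Psi(\cdot,y)$. Under convexity, $\psi_\alpha$ is convex and cutting plane methods have cost logarithmic in $1/\varepsilon$. It is natural to ask whether the result of [13] can be improved to such a guarantee.

Known complexity results do not settle this question. Without further assumptions, quadratic games are PPAD-hard [5]. Computing KKT points on a box is CLS-hard for polynomials of degree five [3] and even of degree two [6], but these reductions do not provide either descent assumption. On the positive side, Lipschitz variational inequalities with a Minty solution can be solved in time polynomial in the dimension and $\log(1/\varepsilon)$ [1]. Affine variational inequalities on a Euclidean ball are also polynomially solvable, while quadratic ones are PPAD-hard [2].

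Our aim is to show that the answer depends on the degree of the payoffs.

- For degree four, computing an $\varepsilon$-NNE, with $\varepsilon$ written in binary, is PromiseUEOPL-hard, even if both assumptions hold and the NNE is unique. A polynomial algorithm would therefore solve P-matrix linear complementarity problems, simple stochastic games and parity games in polynomial time [7]. The hard games have two players, growing dimension and shared equality constraints.
- For degree two, either assumption suffices to compute an exact NNE in polynomial time.

Section 2 discusses the assumptions. Section 3 encodes a hard search problem in a planar polynomial map of very high degree. Section 4 turns this map into a quartic game and proves the lower bound. Section 5 gives the algorithm for quadratic games.

## 2 Descent assumptions

Let

$$\Delta(x,y)=\sum_{i=1}^N\langle\nabla\theta_i(x)-\nabla\theta_i(y_i,x_{-i}),x-y\rangle,$$

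$$\mathcal B(x,y)=\sum_{i=1}^N\big[\theta_i(x)-\theta_i(y_i,x_{-i})-\langle\nabla_{x_i}\theta_i(y_i,x_{-i}),x_i-y_i\rangle\big].$$

Convexity in each player's own variable gives $\mathcal B\ge0$. The assumption of [13] is

$$\Delta(x,y^\alpha(x))\ge\mathcal B(x,y^\alpha(x))\qquad\text{for all }x\in X,\ \alpha>0.\tag{1}$$

The assumption of [9], for a given $\alpha>0$, is

$$\Delta(x,y^\alpha(x))>0\qquad\text{for all }x\in X\text{ with }x\ne y^\alpha(x).\tag{2}$$

Under (1), moderate accuracy is cheap. Indeed, [13, Theorem 3.1] gives

$$\langle\nabla\psi_\alpha(x),y^\alpha(x)-x\rangle\le-\psi_\alpha(x)+\frac\alpha2\|y^\alpha(x)-x\|^2.$$

Suppose that $X\subseteq[-1,1]^n$ and that the payoffs have degree at most four and coefficients in $[-1,1]$. For $\varepsilon\le1$ and $\alpha=\varepsilon/(4n)$, the right side is at most $-\varepsilon/2$ whenever $\psi_\alpha(x)>\varepsilon$. The gradient of $\psi_\alpha$ has Lipschitz constant $n^{O(1)}/\alpha$ on $X$. A suitable constant stepsize therefore gives an $\varepsilon$-NNE in $(n/\varepsilon)^{O(1)}$ iterations. Our question is whether $1/\varepsilon$ can be replaced by its logarithm.

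For quadratic payoffs, write $(\nabla_{x_i}\theta_i(x))_{i=1}^N=Ax+b$. Then $\Delta(x,y)=\langle x-y,A(x-y)\rangle$. By concavity of $\Psi(x,\cdot)$, the NNE are the points $x^*\in X$ such that

$$\langle Ax^*+b,u-x^*\rangle\ge0\qquad\text{for all }u\in X.\tag{3}$$

In this case the descent assumptions have a global consequence.

**Proposition 2.1.** *Let the payoffs be quadratic. Suppose that (1) holds, or that (2) holds for some $\alpha$. Then for every $u\in X$ there is an NNE $x^*$ with $\langle u-x^*,A(u-x^*)\rangle\ge0$.*

*Proof.* In either case there is $\alpha$ with $\Delta(x,y^\alpha(x))\ge0$ on $X$. For $t\in(0,1)$, Brouwer's theorem gives $x_t\in X$ with $x_t=tu+(1-t)y^\alpha(x_t)$. Thus

$$x_t-y^\alpha(x_t)=\frac t{1-t}(u-x_t),$$

and so $\langle u-x_t,A(u-x_t)\rangle\ge0$. Any cluster point of $x_t$ as $t\to0$ is a fixed point of $y^\alpha$ and satisfies the same inequality. □

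Recall that $\bar x\in X$ is a Minty solution if $\langle Au+b,u-\bar x\rangle\ge0$ for all $u\in X$. In Proposition 2.1, a unique NNE is a Minty solution by (3). In general, however, $x^*$ must depend on $u$.

**Example 2.1.** Let $X=[0,1]^4$, $\theta_1=\frac12(x_1-x_2)^2$, $\theta_2=0$ and $\theta_3=\theta_4=x_3x_4$. The vector $d=y^\alpha(x)-x$ has $d_2=0$ and $d_3,d_4\le0$. Hence $\Delta-\mathcal B=\frac12d_1^2+2d_3d_4\ge0$, and (1) holds. The NNE form the nonconvex set $\{x\in X:x_1=x_2,\ x_3x_4=0\}$.

A Minty solution would satisfy $(u_1-u_2)(u_1-\bar x_1)\ge0$ for all $u_1,u_2\in[0,1]$. This fails for any $u_1\in(0,1)\setminus\{\bar x_1\}$ and a suitable $u_2$. Thus the guarantee of [1] does not cover all quadratic games satisfying (1).

## 3 A hard planar problem

An instance of PromiseUniqueEOPL [7] consists of Boolean circuits computing maps $\mathrm{succ},\mathrm{pred}:\{0,1\}^k\to\{0,1\}^k$ and a nonnegative integer potential $V$ with $V(0)=0$. There is an arc $(u,u')$ when $u\ne u'$, $\mathrm{succ}(u)=u'$ and $\mathrm{pred}(u')=u$. It is promised that the arcs form a single path, starting at $0$, along which $V$ strictly increases. The task is to find its last vertex. PromiseUEOPL is the class of promise problems reducible to this one in polynomial time. In Sections 3 and 4, "polynomial" refers to the size of such an instance.

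We use a staircase embedding, as in [11]. Number the vertices by $\nu(u)=2^kV(u)+u$. Replace each arc, whose endpoints have numbers $\nu<\nu'$, by the lattice path

$$(\nu,\nu)\to(\nu',\nu)\to(\nu',\nu').$$

To decide whether $(i,j)$ lies on the resulting staircase, it suffices to inspect the arc leaving the vertex numbered $j$ and the arc entering the vertex numbered $i$, if they exist. The change of coordinates $(i,j)\mapsto(i+j,i-j)$ gives a walk

$$\Gamma=\{(t,h_t):t=0,\dots,T\},\qquad h_0=0,\quad |h_{t+1}-h_t|=1.$$

Membership in $\Gamma$ is decidable in polynomial time, and we know an integer $M\ge\max\{T,1000\}$ of polynomial bit length. Since $T$ is twice the number of the last vertex, it suffices to find $T$.

Hiding a path in a narrow valley is an idea from [10, 11]. Here we also need the length of the vector field to decrease at a fixed exponential rate along its own flow.

**Lemma 3.1.** *Let $K=512M$. There are a $C^2$ map $g:\mathbb R^2\to\mathbb R^2$ and a point $z^*$ with $z_1^*=M+T+5$ and $\|z^*\|\le3M$ which have the following properties. Put $u(z)=g(z)-z$ and $U=\{z:\|Kz-z^*\|\le1\}$.*

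*(a) $\|g\|\le0.42$ and $\langle u,Dg\,u\rangle\le0.4\|u\|^2$ everywhere.*

*(b) $u(z)=-M(z-z^*/K)$ on $U$, and $\|u\|\ge1/K$ outside $U$.*

*(c) On $[-2,2]^2$, the first and second derivatives of $g$ are bounded by $M^{O(1)}$. At rational points of this square, $g$ and $Dg$ can be computed to $\ell$ bits in time polynomial in $\ell$ and the sizes of the point and the instance.*

*Proof.* Let $\eta$ be the $C^3$ function equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, with $\eta'(t)=140t^3(1-t)^3\le3$ in between. Define

$$\operatorname{smax}(a,b)=b+\int_{-\infty}^{a-b}\eta(s+\tfrac12)\,ds,\qquad \operatorname{smin}(a,b)=a+b-\operatorname{smax}(a,b).$$

These functions equal $\max$ and $\min$ when $|a-b|\ge\frac12$. Each has nonnegative partial derivatives with sum one, and $\min-\frac12\le\operatorname{smin}\le\min$. Set $t^*=M+T+5$ and

$$\gamma(t)=\frac1{100}\sum_{i=0}^{T-1}(h_{i+1}-h_i)\,\eta(t-M-i),\qquad \omega(t)=\operatorname{smax}\big(2t-6M,\ M(t-t^*)\big).$$

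Then $\gamma(0)=0$, $|\gamma'|\le0.03$ and $2\le\omega'\le M$. Moreover, $\omega(t)=2t-6M$ for $t\le M+T$, and $\omega(t)=M(t-t^*)$ for $t\ge t^*-1$. Let $z^*=(t^*,\gamma(t^*))$ and

$$\rho_0(z)=\big\|\big(\omega(z_1),\,M(z_2-\gamma(z_1))\big)\big\|,\qquad \rho_1(z)=60M+\|z\|,\qquad \rho=\operatorname{smin}(\rho_0,\rho_1).$$

We have $\rho_0(z)\ge1.9\|z-z^*\|$. It follows that:

- $\rho=M\|z-z^*\|$ when $\|z-z^*\|\le1$, and $\rho\ge1$ elsewhere;
- $\rho_0>\rho_1+1$, and hence $\rho=\rho_1$, when $\|z\|\ge75M$;
- $\rho=\rho_0$ when $\|z\|\le1$, so that $\rho$ is $C^3$ away from $z^*$.

We claim that $\|\nabla\rho\|\ge0.6$ away from $z^*$. Let $(a,b)$ be the unit vector in the direction of $(\omega,M(z_2-\gamma))$. Then

$$\nabla\rho_0=(a\omega'-bM\gamma',\,bM),\qquad \|\nabla\rho_0\|\ge\max\{1,|b|M\}.$$

Since $\|\nabla\rho_1\|=1$, only the points with $|\rho_0-\rho_1|\le\frac12$ need attention. From $b(z_2-\gamma)\ge0$ and $|\gamma-\gamma'z_1|\le0.06|z_1|$ we obtain

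$$\langle\nabla\rho_0,z\rangle\ge a\omega'z_1-0.06|b|M|z_1|.$$

The first term is negative only if $0<z_1<t^*$. In that case $|\omega|\le6M$ and $\rho_0\ge59M$, so $|a|\le0.11|b|$. Thus the cosine of the angle between $\nabla\rho_0$ and $\nabla\rho_1$ is at least $-0.2$. Since $s^2+t^2-0.4st\ge0.4(s+t)^2$, every convex combination of the two gradients has squared norm at least $0.4$. This proves the claim.

Put $v=-\rho\nabla\rho/\|\nabla\rho\|$ and $v(z^*)=0$. On the unit disc about $z^*$ we have $v=-M(z-z^*)$, so $v$ is $C^2$. Differentiating $\|v\|^2=\rho^2$ along $v$ gives

$$\langle v,Dv\,v\rangle=\rho\langle\nabla\rho,v\rangle\le-0.6\|v\|^2.$$

Also, $\|z+v(z)\|=60M$ if $\|z\|\ge75M$, and $\|z+v(z)\|\le210M$ otherwise. Hence $g(z)=z+v(Kz)/K$ satisfies (a) and (b). The derivative bounds in (c) hold because, outside the unit disc about $z^*$, the denominators $\rho_0$, $\|z\|$ and $\|\nabla\rho\|$ are at least $0.6$ wherever they occur.

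It remains to evaluate $v$ and $Dv$ at a given $z$. If $z_1\le M$, they do not depend on $\Gamma$. Otherwise let $i=\min\{\lfloor z_1-M\rfloor,T\}$. If $\rho_0(z)\le\rho_1(z)+1$, then $\rho_0(z)\le136M$, so $|z_2-\gamma(z_1)|\le136$ and $z_1\le t^*+136$. In that case $(i,h_i)$ lies within distance $2\cdot10^4$ of $(z_1-M,100z_2)$.

We test all lattice points in this disc, and their two possible successors, for membership in $\Gamma$. We can recognize $(i,h_i)$, since it either lies in column $\lfloor z_1-M\rfloor$ or lies in an earlier column and has no successor. If it is found, this information determines $\gamma$, $\omega$ and their derivatives at $z_1$. If it is not found, then $\rho=\rho_1$ near $z$. □

An *arithmetic circuit* on $Z=[-1,1]^2$ is a sequence of gates

$$\hat a_j(z)=\phi_j(z,\hat a_1(z),\dots,\hat a_{j-1}(z)),\qquad j=1,\dots,m,$$

where each $\phi_j$ is a rational polynomial of degree at most two. We call it *bounded* if it comes with a number $B\ge1$, written in binary, such that $|\hat a_j|\le B$ on $Z$ for every $j$.

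**Lemma 3.2.** *Given $\tau\in(0,1)$, one can construct, in time polynomial in the instance size and $\log(1/\tau)$, a bounded arithmetic circuit whose last two gates form a map $G$ with $\|G-g\|+\|DG-Dg\|\le\tau$ on $Z$.*

*Proof.* We treat each component $f$ of $g$ separately. After an affine change of variables, Lemma 3.1(c) applies on $[0,1]^2$ and we need an approximation on $[\frac14,\frac34]^2$. Let $B_0=M^{O(1)}$, with $B_0\ge1$, bound $f$ and its first two derivatives.

Let $\sigma_k$ be the $k$-th iterate of the Newton-Schulz map $\sigma(t)=(3t-t^3)/2$. It is odd, maps $[-1,1]$ into itself, and satisfies $|\sigma_k'|\le2^k$ there. We have $\sigma(t)\ge11t/8$ on $[0,\frac12]$. On $[0,1]$ we have $1-\sigma(t)\le\frac32(1-t)^2$ and $0\le\sigma'(t)\le3(1-t)$. Consequently, for $\beta,\zeta\in(0,\frac12]$,

$$|\sigma_k(t)-\operatorname{sign}t|+|\sigma_k'(t)|\le\zeta\qquad(\beta\le|t|\le1)\tag{4}$$

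holds for some $k=O(\log(1/\beta)+\log\log(4/\zeta))$.

For the moment we allow trigonometric inputs. Let $\kappa=2^{-p}$ with $p\ge2$, and consider the four square grids of mesh $\kappa$ shifted by $s\in\{0,\kappa/2\}^2$. Call $z$ *safe for $s$* if it has distance at least $\kappa/8$ from all lines of that grid. The first $p$ binary digits of $z_i-s_i$ are given by the signs of $\sin(2^j\pi(z_i-s_i))$, $1\le j\le p$. At safe points these sines have modulus at least $\kappa/2$.

By Lemma 3.1(c), we can build a Boolean circuit, of size polynomial in the instance size and $p$, which takes the $2p$ digits of a cell and returns the coefficients of a rounded first order Taylor polynomial of $f$ at its lower left corner. On that cell, the polynomial has value error $O(B_0\kappa^2)$ and gradient error $O(B_0\kappa)$. We use a fixed point format, so that the coefficients are affine functions of the output bits.

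Write this circuit with NAND gates, replace each by $(a,b)\mapsto1-ab$, and supply the inputs

$$\tfrac12\big[1-\sigma_{k'}\big(\sin(2^j\pi(z_i-s_i))\big)\big].$$

Let $f_s(z)$ be the value at $z$ of the affine function with the resulting coefficients. The simulated gates stay in $[0,1]$, and their Lipschitz constants with respect to the inputs are at most exponential in the circuit size. By (4), a polynomial $k'$ therefore ensures

$$|f_s-f|=O(B_0\kappa^2),\qquad \|\nabla f_s-\nabla f\|=O(B_0\kappa)\tag{5}$$

at all points safe for $s$. At every point, both errors are at most $2^q$, with $q$ polynomial in the instance size and $p$.

Now choose $k$ in (4) for $\beta=\frac12$ and $\zeta=\kappa^22^{-q}$, so that $2^k=(p+q)^{O(1)}$. Define

$$\chi_s(z)=\prod_{i=1}^2\tfrac12\big[1-\sigma_k\big(\cos(2\pi(z_i-s_i)/\kappa)\big)\big],\qquad \tilde f=\sum_s\chi_sf_s.$$

Since $\sigma_k$ is odd, $\sum_s\chi_s=1$. Everywhere $0\le\chi_s\le1$ and $\|\nabla\chi_s\|=O(2^k/\kappa)$. At a point which is not safe for $s$, one of the two cosines exceeds $\frac12$, so $\chi_s\le\zeta$ and $\|\nabla\chi_s\|=O(2^k\zeta/\kappa)$. Together with (5), this shows that

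$$\tilde f-f=\sum_s\chi_s(f_s-f)$$

has $C^1$ norm $O(2^kB_0\kappa)$. This is at most $\tau/100$ for some $p$ polynomial in the instance size and $\log(1/\tau)$.

Finally, each trigonometric input has the form $\cos(2^j\vartheta)$, where $j\le p+1$ and $\vartheta$ is an affine function of one coordinate with bounded coefficients. It is obtained from $\cos\vartheta$ by iterating $t\mapsto2t^2-1$. For arbitrary values in $[-1,1]$ of the inputs $\cos\vartheta$, all gates have a known bound of polynomial bit length. By the chain rule, so do their first and second derivatives. Replace each $\cos\vartheta$ by a Taylor polynomial with rounded coefficients, shrunk slightly so that its values lie in $[-1,1]$. Polynomial degree and precision suffice to change $\tilde f$ by at most $\tau/100$ in the $C^1$ norm. □

**Proposition 3.1.** *One can construct in polynomial time a rational $\tau\in(0,\frac12)$ and a bounded arithmetic circuit for a map $G:Z\to[-\frac12,\frac12]^2$ such that:*

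*(i) $\langle e,DG(z)e\rangle\le0.45\|e\|^2$ whenever $z\in Z$ and $\|e-(G(z)-z)\|\le\tau$;*

*(ii) $G$ has exactly one fixed point;*

*(iii) $T$ can be computed in polynomial time from any rational $z\in Z$ with $\|G(z)-z\|\le3\tau$.*

*Proof.* Let $L=M^{O(1)}$, with $L\ge1$, bound $\|Dg\|$ on $Z$. Apply Lemma 3.2 with $\tau=1/(10^4KL)$. The bound on the range of $G$ follows from Lemma 3.1(a).

On $U$ we have $Dg=(1-M)I$, so the inequality in (i) holds for every $e$. Outside $U$, we have $\|e-u\|\le2\tau$ and $\|u\|\ge1/K$. The unit vectors along $e$ and $u$ therefore differ by at most $4\tau K$. Hence

$$\langle e,DG\,e\rangle\le(0.4+8\tau KL+\tau)\|e\|^2,$$

which proves (i).

If $\|G(z)-z\|\le3\tau$, then $\|u(z)\|<1/K$. Thus $z\in U$ and $\|Kz-z^*\|<1/M$, so $T$ is the integer nearest to $Kz_1-M-5$. This proves (iii).

A fixed point exists by Brouwer's theorem, and we have just seen that it lies in $U$. It is unique because $z-G(z)$ is strongly monotone on the disc $U$. □

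## 4 Lower bound for quartic games

We introduce one variable for each gate and penalize the gate equations with geometrically decreasing weights. Such penalties are used in [6] to control KKT points. Here we need an inequality at every feasible point, including those where the gate variables are far from correct, and for every $\alpha$. We obtain it by making the players' costs linear in their own gate variables and by making the regularization of these variables very weak. Whenever a gate is noticeably wrong, some gate variable then moves much faster than the input of the circuit.

Fix the circuit of Proposition 3.1, with $m\ge2$ gates and bound $B$. Choose an integer $C\ge m$ such that the absolute values of the coefficients of each $\phi_j$ sum to at most $C/(2(B+1)^2)$. Then the absolute values of the second partial derivatives of $\phi_j$ sum to at most $C$. Moreover,

$$|\phi_j|\le C,\qquad \|\nabla\phi_j\|_1\le C\tag{6}$$

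whenever all arguments have modulus at most $B+1$. Choose an integer $E\ge\max\{(4C)^m,1/\tau,100\}$ and set

$$R=E^8,\qquad \Lambda=R^6,\qquad W_j=\Lambda^{m+1-j},\qquad \delta=\Lambda^{-m-1}.$$

All these numbers have polynomial bit length.

Let $\Omega=Z\times[-R,R]^m$. For $w=(z,a)$, write $o(w)=(a_{m-1},a_m)$ and define

$$r_j(w)=a_j-\phi_j(z,a_1,\dots,a_{j-1}),\qquad P(w)=\frac12\sum_{j=1}^mW_jr_j(w)^2,$$

$$F(w)=\nabla P(w)+(z-o(w),0).$$

The map $F$ has degree at most three. We denote its $z$-block by $F_0$ and its other components by $F_1,\dots,F_m$. We use the same convention for directions $d$. On $\Omega$,

$$|r_j|\le R^3,\qquad \|\nabla\phi_j\|_1\le R^2,\qquad \|F_0\|\le\Lambda^{m+1}.\tag{7}$$

Let $J=\operatorname{diag}(1,1,\delta,\dots,\delta)$. In our game, player $i\in\{1,2\}$ chooses $x_i=Jw^i$, where $w^i=(z^i,a^i)$, and

$$\theta_i(x)=\langle F(w^{3-i}),w^i\rangle+\tfrac12\|z^1-z^2\|^2,\qquad X=\{(Jw,Jw):w\in\Omega\}.\tag{8}$$

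Each $\theta_i$ has degree at most four and is a convex quadratic function of $x_i$.

If $x,y\in X$ correspond to $w$ and $w+d$, direct calculation gives

$$\Psi=-2\langle F(w),d\rangle-\|d_0\|^2,\qquad \Delta=2\langle d,DF(w)d\rangle,\qquad \mathcal B=\|d_0\|^2.$$

Thus $\Delta-\mathcal B=2Q$, where

$$Q=\langle d,\nabla^2P(w)d\rangle+\tfrac12\|d_0\|^2-\langle d_0,o(d)\rangle.$$

Since $\|y-x\|^2=2\|Jd\|^2$, the point $y=y^\alpha(x)$ corresponds to

$$d_0=\Pi_Z\Big(z-\frac{F_0(w)}{1+\alpha}\Big)-z,\qquad d_j=\Pi_{[-R,R]}\Big(a_j-\frac{F_j(w)}{\alpha\delta^2}\Big)-a_j,\tag{9}$$

where $\Pi$ denotes the Euclidean projection.

**Proposition 4.1.** *For all $w\in\Omega$ and $\alpha>0$, the direction (9) satisfies $Q>0$ unless $d=0$. Hence the game (8) satisfies (1), and it satisfies (2) for every $\alpha>0$.*

*Proof.* Put

$$\mu_j=W_jr_j,\qquad \bar\mu=\max_j|\mu_j|,\qquad \dot r_j=\langle\nabla r_j,d\rangle=d_j-\langle\nabla\phi_j,d\rangle,$$

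$$s_j=\max_{i\le j}|\dot r_i|,\qquad n_j=\max\{\|d_0\|,|d_1|,\dots,|d_j|\},$$

with $s_0=0$ and $n_0=\|d_0\|$. Differentiating $P$ twice gives

$$\langle d,\nabla^2P\,d\rangle\ge\sum_{k=1}^mH_k,\qquad H_k=W_k\dot r_k^2-C|\mu_k|n_{k-1}^2.\tag{10}$$

We first estimate an initial part of this sum. Suppose that $|r_i|\le\beta\le1/E$ for all $i<j$. Induction using (6) gives

$$|a_i-\hat a_i(z)|\le(2C)^i\beta\le E\beta\le1\qquad(i<j).\tag{11}$$

Thus (6) applies at $w$ to $\phi_1,\dots,\phi_j$. Hence $n_k\le Cn_{k-1}+|\dot r_k|$ for $1\le k\le j$, and so

$$n_k\le E(\|d_0\|+s_k)\qquad(0\le k\le j).\tag{12}$$

Let $S=\sum_{k\le j}W_k\dot r_k^2$. Then $S\ge W_js_j^2$, and $W_ks_{k-1}^2\le S/\Lambda$ for $k\le j$. By (7), (12) and $2mC\le E$,

$$\sum_{k\le j}C|\mu_k|n_{k-1}^2\le E^3\big(\bar\mu\|d_0\|^2+R^3S/\Lambda\big).$$

Therefore, whenever $|r_i|\le1/E$ for all $i<j$,

$$\sum_{k\le j}H_k\ge\tfrac12W_js_j^2-E^3\bar\mu\|d_0\|^2.\tag{13}$$

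We now distinguish two cases.

*Case 1: $\bar\mu\le E^{-5}$.* All residuals have modulus at most $E^{-6}$. As in (11), $|a_i-\hat a_i(z)|\le E^{-5}$ for every $i$. Also $\|\nabla_zP\|\le mC\bar\mu\le E^{-4}$. Hence $e=-F_0(w)$ satisfies

$$\|e-(G(z)-z)\|\le E^{-4}+2E^{-5}\le\tau.\tag{14}$$

In particular $z+e\in Z$, so $d_0=e/(1+\alpha)$. Proposition 3.1(i) gives $\langle d_0,DG(z)d_0\rangle\le0.45\|d_0\|^2$.

Let $\hat w=(z,\hat a(z))$ and $\hat d=(d_0,D\hat a(z)d_0)$. By (6), $\|\hat d\|_\infty\le E\|d_0\|$. We have

$$d_j-\hat d_j=\dot r_j+\langle\nabla\phi_j(w),d-\hat d\rangle+\langle\nabla\phi_j(w)-\nabla\phi_j(\hat w),\hat d\rangle.$$

The last term has modulus at most $CE^{-4}\|d_0\|$. Induction gives $|d_j-\hat d_j|\le Es_m+E^{-2}\|d_0\|$, and thus

$$\|o(d)-DG(z)d_0\|\le2Es_m+2E^{-2}\|d_0\|.$$

Combining this with (10) and with (13) for $j=m$, we get

$$Q\ge\tfrac12\Lambda s_m^2-2Es_m\|d_0\|+(0.05-3E^{-2})\|d_0\|^2.$$

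This form in $(s_m,\|d_0\|)$ is positive definite. If both arguments vanish, then $d=0$ by (12).

*Case 2: $\bar\mu>E^{-5}$.* Let $l$ be the first index with $|r_l|>1/E$, or let $l=m$ if there is none. Choose $j\le l$ maximizing $(4C)^j|\mu_j|$. For $k>l$, (7) gives

$$|\mu_k|\le W_lR^3/\Lambda\le ER^{-3}|\mu_l|\le ER^{-3}|\mu_j|.$$

It follows that $\bar\mu\le E|\mu_j|$.

We have $F_j=\mu_j-\sum_{k>j}\mu_k\,\partial\phi_k/\partial a_j$. Using (6) for $k\le l$ and (7) for $k>l$, we obtain

$$|F_j-\mu_j|\le\Big(\frac C{4C-1}+\frac{mE}R\Big)|\mu_j|\le\tfrac12|\mu_j|.$$

So $F_j$ has the sign of $r_j$, and $|F_j|\ge E^{-6}/2$. Thus (9) moves $a_j$ in the direction of $\phi_j(w)\in[-C,C]$. In that direction the end of $[-R,R]$ is at distance at least $R/2$. Consequently,

$$|d_j|\ge\min\Big\{\frac R2,\frac1{2E^6\alpha\delta^2}\Big\},\qquad \|d_0\|\le\min\Big\{3,\frac{\Lambda^{m+1}}\alpha\Big\}.\tag{15}$$

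By the choice of $\delta$, this gives $n_j>0$ and $\|d_0\|\le6n_j/R$ for every $\alpha$.

Now (12) yields $s_j\ge n_j/(2E)$. Moreover $|r_j|\le R+C\le2R$, so $\bar\mu\le2ERW_j$. From (13),

$$\sum_{k\le j}H_k\ge\Big(\frac1{8E^2}-\frac{72E^4}R\Big)W_jn_j^2\ge\frac{W_jn_j^2}{16E^2}.$$

For $k>j$, (7) gives $n_k\le R^2n_{k-1}+|\dot r_k|$ and $C|\mu_k|\le R^4W_k$. Hence

$$H_k\ge\tfrac12W_kn_k^2-2R^4W_kn_{k-1}^2=\tfrac12W_kn_k^2-2R^{-2}W_{k-1}n_{k-1}^2.$$

Adding these estimates, we conclude that

$$\langle d,\nabla^2P\,d\rangle\ge\frac1{32E^2}\sum_{k\ge j}W_kn_k^2\ge\frac{\Lambda n_m^2}{32E^2}>2n_m^2\ge\langle d_0,o(d)\rangle.$$

Thus $Q>0$. □

**Theorem 4.1.** *Computing an $\varepsilon$-NNE, with $\varepsilon$ given in binary, is PromiseUEOPL-hard for two-player jointly convex GNEPs with all of the following properties:*

- *the payoffs have degree at most four, have coefficients in $[-1,1]$, and are convex quadratic in the player's own variables;*
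- *$X\subseteq[-1,1]^n$ is defined by bounds on the variables and the shared constraint $x_1=x_2$;*
- *(1) holds, and (2) holds for every $\alpha>0$;*
- *the NNE is unique.*

*Proof.* The game (8) can be written down in polynomial time, and $X\subseteq[-1,1]^n$ because $\delta R\le1$. Proposition 4.1 gives (1) and (2). Below we refer to the two cases in its proof.

At an NNE we have $d=0$, so Case 1 holds by (15). Then $|a_j|\le C+1<R$, and (9) gives $F_1=\dots=F_m=0$. Backward substitution yields $\mu_m=\dots=\mu_1=0$, so $a=\hat a(z)$. Now $d_0=0$ gives $G(z)=z$. Conversely, $F(z,\hat a(z))=0$ at a fixed point of $G$. By Proposition 3.1(ii), there is exactly one NNE.

Suppose next that $\psi_1(x)\le\delta^2$, and take $\alpha=1$. Strong concavity gives

$$\|Jd\|^2=\tfrac12\|y^1(x)-x\|^2\le\psi_1(x)\le\delta^2.$$

Thus $|d_j|\le1$ for all $j\ge1$, which excludes Case 2 by (15). In Case 1, $\|e\|=2\|d_0\|\le2\delta\le2\tau$. By (14), $\|G(z)-z\|\le3\tau$. Proposition 3.1(iii) then recovers $T$ and solves the PromiseUniqueEOPL instance.

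Finally, multiply both payoffs by a rational $c\in(0,1]$ of polynomial bit length which brings all coefficients into $[-1,1]$. This replaces $y^\alpha$ by $y^{\alpha/c}$, so the other listed properties are preserved. Testing with $y=x+c(y^1(x)-x)$ and using concavity of $\Psi(x,\cdot)$ shows that the new function $\psi_1$ is at least $c^2$ times the old one. It therefore suffices to take $\varepsilon=c^2\delta^2$. □

**Remark 4.1.** Under (2), every stationary point of $\psi_\alpha$ on $X$ is an NNE [9]. In the games of Theorem 4.1, each $\psi_\alpha$ therefore has exactly one stationary point. The hardness does not come from spurious stationary points.

**Remark 4.2.** The theorem concerns normalized equilibria, which are the solutions sought in [9, 13]. Because of the constraint $x_1=x_2$, every feasible point of (8) is a generalized Nash equilibrium. We make no hardness claim for finding an arbitrary generalized equilibrium, or for games without shared constraints.

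## 5 Solution method for quadratic games

We now show that degree four cannot be lowered to two in Theorem 4.1, unless PromiseUEOPL is polynomially solvable. We use the Tanabe-Todd-Ye potential [14], which was applied to complementarity problems in [12]. As in [15], each step treats a possibly nonconvex quadratic on an ellipsoid. The new ingredient is Proposition 2.1, which guarantees a fixed decrease of the potential.

Write $X=\{x:Hx\le c\}$, with $p$ inequalities. By passing to the affine hull and deleting implicit equalities, we may assume that $Hx<c$ is feasible. This preserves the form of (3) and the conclusion of Proposition 2.1, which are all that we use. The case where $X$ is a point is trivial. Define

$$\mathcal P=\{w=(s,\lambda)\ge0:\ s=c-Hx,\ Ax+b+H^{\mathsf T}\lambda=0\text{ for some }x\},\qquad f(w)=\langle s,\lambda\rangle.$$

The zeros of $f$ on $\mathcal P$ are the KKT pairs of (3). Since $X$ is bounded, $H$ is injective and $H^{\mathsf T}\lambda=0$ for some $\lambda>0$. Hence linear programming provides a point $w^0=(s^0,\lambda^0)>0$ of $\mathcal P$. Let $x^0$ be the corresponding point of $X$.

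Let $\mathcal V$ be the linear space parallel to the affine hull of $\mathcal P$. If $h\in\mathcal V$ corresponds to a displacement $\xi$ of $x$, then $f(h)=\langle\xi,A\xi\rangle$. By Proposition 2.1, for each $w\in\mathcal P$ there is a zero $w^*\in\mathcal P$ of $f$ such that $f$ is convex on the segment $[w,w^*]$. Thus

$$f(w+t(w^*-w))\le(1-t)f(w)\qquad(0\le t\le1).\tag{16}$$

For $w>0$, set

$$\Phi(w)=4p\log f(w)-\sum_{i=1}^{2p}\log w_i,\qquad \|h\|_w^2=\sum_i(h_i/w_i)^2,$$

$$\ell(h)=\langle\nabla\Phi(w),h\rangle,\qquad q(h)=4p\,f(h)/f(w).$$

Choose $L$, polynomial in the input size, such that every nonzero coordinate of a vertex of $\mathcal P$ is at least $2^{-L}$.

**Algorithm**

0. (Initialization) Set $w=w^0$ and $\varepsilon_0=(2^{-L}/(2p))^2$.

1. (Termination) If $f(w)\le\varepsilon_0$, select a smaller coordinate from each pair $(s_i,\lambda_i)$. Minimize the sum of the selected coordinates over $\mathcal P$, return the corresponding $x$, and stop.

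2. (Direction)

   2a. If some $h\in\mathcal V$ has $q(h)+2\|h\|_w^2<0$, take such an $h$. Choose its sign and scale so that $\ell(h)\le0$ and $\frac14\le\|h\|_w\le\frac12$.

   2b. Otherwise let $\bar h$ minimize $\ell+q+3\|\cdot\|_w^2$ on $\mathcal V$. If $\|\bar h\|_w\le\frac12$, set $h=\bar h$. If not, set $h=t\bar h$, with $0<t<1$ and $\frac14\le\|h\|_w\le\frac12$.

3. (Update) Replace $w$ by $w+h$. If $f(w)>\varepsilon_0$, round $w$ within $\mathcal P$ as described below. Go to step 1.

**Theorem 5.1.** *Let the payoffs be rational quadratic polynomials and let $X$ be a nonempty rational polytope. If (1) holds, or if (2) holds for some $\alpha>0$, the algorithm returns an exact NNE in time polynomial in the input size.*

*Proof.* We use $\log(1+t)\le t$ for $t>-1$, and $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$. They give

$$\Phi(w+h)-\Phi(w)\le\ell(h)+q(h)+\|h\|_w^2\qquad(\|h\|_w\le\tfrac12).\tag{17}$$

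We claim that step 2 makes the right side at most $-1/16$. In step 2a this is immediate.

For step 2b, take $w^*$ from (16) and put $u_i=w_i^*/w_i\ge0$. Some $u_i$ vanishes, so $\|w^*-w\|_w\ge1$. Choose $t\in(0,1)$ such that $h^*=t(w^*-w)$ has $\|h^*\|_w=1/6$. Then

$$\ell(h^*)+q(h^*)\le-4pt-t\sum_i(u_i-1)=-t\sum_i(u_i+1)\le-\|h^*\|_w.$$

Hence the minimum in step 2b is at most $-1/6+3/36=-1/12$. This proves the claim if $h=\bar h$. Otherwise, write $\bar q=q+3\|\cdot\|_w^2$, so that $\bar q\ge\|\cdot\|_w^2$ on $\mathcal V$. Since $\ell(\bar h)=-2\bar q(\bar h)$, the step $h=t\bar h$ satisfies

$$\ell(h)+\bar q(h)=(t^2-2t)\bar q(\bar h)\le-\bar q(h)\le-1/16.$$

Next we describe the rounding. Since $s_i\lambda_i\le f(w)$, we have $\Phi(w)\ge3p\log f(w)$. Consider the points with $\Phi(w)\le\Phi(w^0)$ and $f(w)>\varepsilon_0$. There $f(w)$ and $s$ have upper bounds of polynomial bit length. The identity

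$$\langle\lambda,s^0\rangle=f(w)+\langle Ax+b,x^0-x\rangle$$

gives such a bound for $\lambda$. The bound on $\Phi$ then gives a positive lower bound of polynomial bit length for every $w_i$. We can therefore round the coordinates of $w-w^0$, in a fixed rational basis of $\mathcal V$, to a fixed polynomial number of digits, while keeping $w>0$ and changing $\Phi$ by at most $1/32$.

Step 2 requires only a semidefiniteness test, a linear system and a rational scaling, so each iteration takes polynomial time. Each iteration lowers $\Phi$ by at least $1/32$. Since $\Phi\ge3p\log f$, the test in step 1 succeeds after polynomially many iterations.

At that point the selected coordinates have sum at most $p\sqrt{\varepsilon_0}<2^{-L}$. The final linear program attains its minimum at a vertex of $\mathcal P$, so this minimum is zero. Any minimizer has $f=0$, and the corresponding $x$ solves (3). □

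**Remark 5.1.** Cubic payoffs are not covered by either theorem. Proposition 2.1 uses that the matrix $A$ is constant, while the penalty for a multiplication gate in Section 4 has degree four. We do not know whether cubic games satisfying (1) can be solved in time polynomial in their size and $\log(1/\varepsilon)$.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432 (2025).

[2] I. Anagnostides, I. Panageas and J. Yan, On the role of geometry in solving variational inequalities, arXiv:2611.04151 (2026).

[3] Y. Babichenko and A. Rubinstein, Settling the complexity of Nash equilibrium in congestion games, *Proceedings of the 53rd ACM Symposium on Theory of Computing* (2021).

[4] G. Bigi and M. Passacantando, Twelve monotonicity conditions arising from algorithms for equilibrium problems, *Optimization Methods and Software* (2015), vol. 30, pp. 323–337.

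[5] X. Chen, X. Deng and S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, *Journal of the ACM* (2009), vol. 56, article 14.

[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[7] J. Fearnley, S. Gordon, R. Mehta and R. Savani, Unique end of potential line, *Journal of Computer and System Sciences* (2020), vol. 114, pp. 1–35.

[8] A. von Heusinger and C. Kanzow, Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions, *Computational Optimization and Applications* (2009), vol. 43, pp. 353–377.

[9] A. von Heusinger and C. Kanzow, Relaxation methods for generalized Nash equilibrium problems with inexact line search, *Journal of Optimization Theory and Applications* (2009), vol. 143, pp. 159–183.

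[10] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *Journal of Complexity* (1989), vol. 5, pp. 379–416.

[11] P. Hubáček and E. Yogev, Hardness of continuous local search: query complexity and cryptographic lower bounds, *SIAM Journal on Computing* (2020), vol. 49, pp. 1128–1172.

[12] M. Kojima, N. Megiddo and Y. Ye, An interior point potential reduction algorithm for the linear complementarity problem, *Mathematical Programming* (1992), vol. 54, pp. 267–279.

[13] B. Panicucci, M. Pappalardo and M. Passacantando, On solving generalized Nash equilibrium problems via optimization, *Optimization Letters* (2009), vol. 3, pp. 419–435.

[14] M. J. Todd and Y. Ye, A centered projective algorithm for linear programming, *Mathematics of Operations Research* (1990), vol. 15, pp. 508–529.

[15] Y. Ye, On affine scaling algorithms for nonconvex quadratic programming, *Mathematical Programming* (1992), vol. 56, pp. 285–300.
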